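\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage{hyperref}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Risk}{\mathcal R}
\newcommand{\IRisk}{\underline{\mathcal R}}
\newcommand{\sign}{\operatorname{sign}}
\renewcommand{\epsilon}{\varepsilon}

\title{The Whole Trajectory of the Stochastic Subgradient Method\\Pays a Logarithm, Except in Dimension One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that no point computed from a run of the unconstrained stochastic subgradient method with stepsizes $\gamma/\sqrt t$ has worst-case error of smaller order than $(\log n)/\sqrt n$, already in the plane and under bounded i.i.d.\ noise.
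On the line, the optimal order is instead $\sqrt{(\log n)/n}$.
More generally, the classical bound for the averaged iterate is, up to a universal constant, the minimax error among all output rules.
This holds for every nonincreasing schedule in dimension two, and the dimension needed for it to hold for every schedule of length $n$ has order exactly $\log\log n$.
\end{abstract}

\section{Introduction}

Consider the stochastic subgradient method for a convex function $f\colon\R^d\to\R$, started within distance $D>0$ of a minimizer, with unbiased stochastic subgradients of norm at most $b$.
For stepsizes $\eta_1,\dots,\eta_n>0$, the classical analysis (see, e.g., \cite{NJLS}) gives a weighted average of the iterates with expected error at most
\begin{equation}\label{eq:B}
    B_n\coloneqq\min\left\{bD,\ \min_{1\le m\le n}\frac{D^2+b^2V_m}{2S_m}\right\},
    \qquad S_m\coloneqq\sum_{t=1}^m\eta_t,
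    \qquad V_m\coloneqq\sum_{t=1}^m\eta_t^2 .
\end{equation}
For $\eta_t=\gamma/\sqrt t$, this has order $(\log n)/\sqrt n$.
Beretta, Cesari, and Colomboni~\cite{BCC} showed that the last iterate can have error of this order on the line, because the noise carries it to distance about $\sqrt{\log n}$ from the minimizer.
Their run starts at the minimizer, however, so it does contain a perfect answer.
Is the logarithm the price of returning the wrong point, or can the entire run fail to reveal a better one?

We answer this question by determining the error of the best \emph{output rule}, that is, of the best function of all the iterates and oracle answers.
For every nonincreasing schedule, we construct two planar instances with i.i.d.\ scaled Rademacher noise such that every output $\widehat X$ satisfies, on one of them,
\[
    \E\Bigl[f(\widehat X)-\min f\Bigr]\ge 2^{-18}B_n
\]
(Theorem~\ref{thm:plane}).
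The rule may know $b$, $D$, and $n$, and may even be told the exact value and subgradient of $f$ at each iterate.
Hence \eqref{eq:B} measures what a run reveals about the problem, schedule by schedule.
As in \cite{BCC}, the instances depend on the horizon. We have not optimized the constants.

Neither the second dimension nor monotonicity can be dropped.
For $\eta_t=\gamma/\sqrt t$ and fixed $b,D,\gamma$, the worst-case expected errors have the following orders. The first column is known \cite{BCC}, and the other two follow from Theorems~\ref{thm:plane} and~\ref{thm:line}.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|ccc}
 & \text{last iterate} & \text{best output rule} & \text{best iterate in hindsight}\\ \hline
d=1 & (\log n)/\sqrt n & \sqrt{(\log n)/n} & 1/\sqrt n\\
d\ge2 & (\log n)/\sqrt n & (\log n)/\sqrt n & (\log n)/\sqrt n
\end{array}
\]
The planar lower bound for output rules persists for smooth objectives (Theorem~\ref{thm:smooth}).
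For arbitrary schedules, $B_n$ is still the minimax order when $d\ge C\log\log n$ (Theorem~\ref{thm:any}), but it can be beaten by an unbounded factor when $d=o(\log\log n)$ (Theorem~\ref{thm:converse}).

The closest lower bounds that we know of concern particular outputs.
Ou and Wang~\cite[Section~3.4]{OW} obtain a logarithm for the uniform average on the line, and point out that their claim does not cover suffix averages.
Li, Chen, and Wang~\cite[Lemma~4.4]{LCW} prove a last-iterate bound of order $V_n/S_n$ under Gaussian noise.
Harvey et al.~\cite{HLPR} treat the last iterate and averages of short suffixes in dimension $n$, and sharp last-iterate results for anytime and for constant stepsizes appear in \cite{KS} and \cite{BCCP}.
Zhu, Zhang, and Xia~\cite{ZZX} study the best point in the convex hull of the iterates of the deterministic projected method.

The loss is caused by the points at which the method queries the oracle.
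Indeed, with averaging, the rate $O(1/\sqrt n)$ is attained by projecting onto the ball of radius $D$ around the starting point \cite{NJLS}, or by dual averaging \cite{Nesterov}.
Our results show that such a correction has to be made during the run.

\section{Output rules and the classical upper bound}\label{sec:setup}

Fix $b,D>0$ and deterministic stepsizes $\eta_1,\dots,\eta_n>0$.
An \emph{instance} consists of a convex $b$-Lipschitz function $f\colon\R^d\to\R$, a Borel selection $g(x)\in\partial f(x)$, a deterministic point $X_1$ within distance $D$ of a minimizer $x_\star$, and noise vectors $W_t$. Its run is
\[
    X_{t+1}=X_t-\eta_tG_t,\qquad G_t\coloneqq g(X_t)+W_t .
\]
With $\mathcal F_t\coloneqq\sigma(W_1,\dots,W_{t-1})$, we require $\E[W_t\mid\mathcal F_t]=0$ and $\|G_t\|\le b$.
We write $\Delta\coloneqq f-f(x_\star)$.
Throughout, $(\xi_t)_{t\ge1}$ are independent Rademacher variables.

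An \emph{output rule} is a measurable, possibly randomized, $\R^d$-valued function $\widehat X$ of $(X_1,G_1,\dots,G_n)$.
An \emph{informed rule} also receives $f(X_t)$ and $g(X_t)$ for all $t\le n$. For example, the best iterate is an informed rule. Define
\[
    \Risk_n(d)\coloneqq\inf_{\text{output rules}}\ \sup_{\text{instances on }\R^d}\E\bigl[\Delta(\widehat X)\bigr],
\]
and define $\IRisk_n(d)$ in the same way with informed rules.

Expanding $\|X_{t+1}-x_\star\|^2$ and using the subgradient inequality gives
\begin{equation}\label{eq:classical}
    \E\bigl[\|X_{m+1}-x_\star\|^2\bigr]+2\sum_{t=1}^m\eta_t\,\E\bigl[\Delta(X_t)\bigr]\le D^2+b^2V_m .
\end{equation}
Returning either $X_1$ or one of the averages $S_m^{-1}\sum_{t\le m}\eta_tX_t$, we obtain
\[
    \IRisk_n(d)\le\Risk_n(d)\le B_n .
\]
Replacing $f$ by $f(D\,\cdot)/(bD)$ and $\eta_t$ by $b\eta_t/D$ divides these three quantities by $bD$, so we may assume $b=D=1$ when convenient.

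Our lower bounds use Le Cam's two-point method \cite{LeCam} in the following form.

\begin{lemma}\label{lem:two}
Suppose that the error functions of two instances satisfy $\Delta_++\Delta_-\ge\kappa$ everywhere, and that their runs can be coupled so that the data received by a rule coincide with probability at least $p$.
Then the rule has expected error at least $p\kappa/2$ on one of the instances.
\end{lemma}

\begin{proof}
Use the same internal randomness in both runs. When the data coincide, so do the outputs, and the two errors sum to at least $\kappa$.
\end{proof}

Adding unused coordinates preserves the hypotheses of the lemma, so each lower bound below extends to all larger dimensions.

\section{The planar bounded-i.i.d.\ lower bound}\label{sec:plane}

The first coordinate of our construction is the scalar process of \cite{BCC}, which is far from the minimizer late in the run.
The second coordinate keeps the objective large early in the run.
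It is based on the familiar oscillation of the subgradient method on $|z|$, which we adapt to an arbitrary nonincreasing schedule and a prescribed starting point.

\begin{lemma}\label{lem:osc}
Let $h_1\ge\dots\ge h_m\ge2r>0$.
There exist a convex $3$-Lipschitz function $\psi\colon\R\to\R$ and a Borel selection $\psi'(z)\in\partial\psi(z)$ such that $\psi(z)\ge|z|$, with equality on $[-r,r]$, and the recurrence
\[
    z_{t+1}=z_t-h_t\psi'(z_t),\qquad z_1=r,
\]
satisfies $|z_t|\ge r$ for all $t\le m$.
\end{lemma}

\begin{proof}
For $t\ge m$, set $h_t\coloneqq h_m$ and $a_t\coloneqq h_m/2$. For $t<m$, define $a_t\coloneqq h_t-a_{t+1}$ backwards.
Then $a_t+a_{t+1}=h_t$ and $a_t-a_{t+2}=h_t-h_{t+1}\ge0$ for all $t$. Hence $r\le a_t\le h_t$.
We steer the recurrence onto the orbit that alternates in sign with absolute values $a_t$.

Let $A\coloneqq h_1-r\ge a_2$ and $H_t\coloneqq\sum_{s=2}^{t-1}h_s$.
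The ratio $(A+a_k)/H_k$ is at least $1$ for $k=3$ and tends to $0$ as $k\to\infty$.
Let $k\ge3$ be the largest index at which it is at least $1$, and let $\mu$ be its value there.
By maximality, $A<H_{k+1}\le2H_k$. Since also $a_k\le h_k\le H_k$, we have $1\le\mu\le3$. Define
\[
    \psi(z)\coloneqq|z|+(\mu-1)\max\{-z-a_{k-1},0\},
    \qquad
    \psi'(z)\coloneqq\begin{cases}-\mu,&z<-a_{k-1},\\ \sign(z),&z\ge-a_{k-1}.\end{cases}
\]
Then $z_2=-A$. For $2\le t\le k-1$,
\[
    -A+\mu H_t\le a_k-\mu h_{k-1}\le-a_{k-1},
\]
and the last inequality is strict if $\mu>1$. Thus $\psi'$ equals $-\mu$ at each of these points.
By induction, $z_t=-A+\mu H_t\le-r$ for $2\le t\le k-1$, and $z_k=a_k$.
Finally, $a_{k+1},a_{k+3},\dots$ are all at most $a_{k-1}$, so $z_t=(-1)^{t-k}a_t$ for every $t\ge k$.
\end{proof}

We can now prove our main result.

\begin{theorem}\label{thm:plane}
Let $\eta_1\ge\dots\ge\eta_n>0$. There exist two instances on $\R^2$, with piecewise linear objectives $f_+$ and $f_-$ and the same starting point, such that:
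\begin{enumerate}
    \item both have noise $W_t=\xi_tw$ for a fixed, possibly zero, vector $w$;
    \item with probability at least $1/8$, the two runs coincide and $f_+=f_-$ in a neighborhood of each of $X_1,\dots,X_n$;
    \item $\Delta_++\Delta_-\ge2^{-14}B_n$ everywhere.
\end{enumerate}
Consequently, for every $d\ge2$,
\[
    2^{-18}B_n\le\IRisk_n(d)\le\Risk_n(d)\le B_n .
\]
\end{theorem}

\begin{proof}
The last claim follows from the three items and Lemma~\ref{lem:two}.
Assume $b=D=1$, and write $S\coloneqq S_n$, $V\coloneqq V_n$, and $X_t=(x_t,z_t)$.

\emph{The case $V\le1$.}
Let $\epsilon\coloneqq\frac12\min\{1,1/S\}\ge B_n/2$. Take $w\coloneqq0$, $X_1\coloneqq0$, and
\begin{equation}\label{eq:slow}
    f_+(x,z)\coloneqq\epsilon|x-1|,\qquad f_-(x,z)\coloneqq\epsilon\bigl(|x-\tfrac12|+\tfrac12\bigr).
\end{equation}
Both functions equal $\epsilon(1-x)$ for $x<1/2$, and both runs have $x_t=\epsilon S_{t-1}<1/2$ for $t\le n$.
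Moreover, $\Delta_++\Delta_-\ge\epsilon/2\ge B_n/4$.

\emph{The case $V>1$.}
Let $\beta\coloneqq\min\{1,V/S\}\ge B_n$, and let $m$ be the last index with $\eta_m\ge\beta/64$. It exists because $\eta_1\ge V/S$. Then
\begin{equation}\label{eq:tail}
    V-V_m\le\beta S/64\le V/64 .
\end{equation}
Apply Lemma~\ref{lem:osc} with $h_t\coloneqq\eta_t/4$ and $r\coloneqq\beta/512$, and set
\[
    F(x,z)\coloneqq\epsilon|x|+\frac{\psi(z)}4,\qquad
    \epsilon\coloneqq\frac{\sqrt V}{16S}\le\frac1{16},\qquad
    X_1\coloneqq(0,r),\qquad w\coloneqq(\tfrac12,0).
\]
We first run the method on $F$, with the selection $(\epsilon\sign(x),\psi'(z)/4)$.
For $t\le m$, the lemma gives $F(X_t)\ge r/4=\beta/2048$. For later times, let
\[
    A\coloneqq\sum_{s=1}^m\eta_s\xi_s,\qquad
    M\coloneqq\max_{m\le t\le n}\Bigl|\sum_{s=m+1}^t\eta_s\xi_s\Bigr| .
\]
Since $\E[A^2]=V_m$ and $\E[A^4]\le3V_m^2$, the Paley--Zygmund inequality gives $\Prob(|A|\ge\sqrt{V_m}/2)\ge3/16$.
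Kolmogorov's maximal inequality and \eqref{eq:tail} give $\Prob(M\le\sqrt V/4)\ge3/4$.
These events are independent, so their intersection $E$ has probability at least $1/8$.
By \eqref{eq:tail}, $\sqrt{V_m}\ge0.99\sqrt V$. Hence, on $E$ and for $m<t\le n$,
\[
    |x_t|\ge\frac{|A|-M}2-\epsilon S\ge0.06\sqrt V,
    \qquad\text{so}\qquad
    F(X_t)\ge\frac{0.06\,V}{16\,S}\ge\frac\beta{2048}.
\]
With $\delta\coloneqq\beta/4096$, the points $X_1,\dots,X_n$ therefore all lie in the open set $\{F>\delta\}$ on $E$.

As in the resisting-oracle arguments of \cite{NY}, we now modify $F$ where the run does not go. Let
\[
    \ell_\pm(x,z)\coloneqq\frac12\Bigl(\delta\pm\frac z4\Bigr),\qquad f_\pm\coloneqq\max\{F,\ell_\pm\}.
\]
We keep the selection of $F$ where $F\ge\ell_\pm$, and select $\nabla\ell_\pm$ elsewhere.
The functions $f_\pm$ are $1$-Lipschitz, and $\|G_t\|^2\le(9/16)^2+(3/4)^2<1$.
Since $\ell_\pm\le(\delta+F)/2$, nothing changes on $\{F>\delta\}$, which proves item~2.
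Next, $f_\pm\ge\frac13F+\frac23\ell_\pm\ge\delta/3$, with equality at $(0,\mp4\delta/3)=(0,\mp r/6)$.
These minimizers lie within distance $1$ of $X_1$.
Finally, $f_++f_-\ge\ell_++\ell_-=\delta$, so $\Delta_++\Delta_-\ge\delta/3\ge2^{-14}B_n$.
\end{proof}

For a nonincreasing schedule, $V_m/S_m$ is nonincreasing, so the inner minimum in \eqref{eq:B} is attained at $m=n$.
For $\eta_t=\gamma/\sqrt t$, we have $V_n\ge\gamma^2\log n$ and $S_n\le2\gamma\sqrt n$. The theorem then gives, for every $n$,
\[
    \IRisk_n(2)\ge2^{-20}\min\left\{bD,\ \gamma b^2\,\frac{\log n}{\sqrt n}\right\}.
\]

\section{The scalar rates}\label{sec:line}

In this section, $d=1$ and $\eta_t=\gamma/\sqrt t$.
Let $k\coloneqq\lfloor n/2\rfloor+1$ and $p_t\coloneqq\eta_t/\sum_{s=k}^n\eta_s$ for $k\le t\le n$.
Both upper bounds come from clipping the iterates after the run.

\begin{lemma}\label{lem:clip}
Let $I\ni x_\star$ be a closed, possibly unbounded, interval with $\mathcal F_k$-measurable endpoints, and let $\Pi$ be the projection onto $I$. Then
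\[
    \sum_{t=k}^np_t\,\E\bigl[\Delta(\Pi X_t)\bigr]
    \le\frac{2\,\E\bigl[|\Pi X_k-x_\star|\,|X_k-x_\star|\bigr]+\gamma^2b^2}{\gamma\sqrt n}.
\]
\end{lemma}

\begin{proof}
Assume $x_\star=0$.
For each $x$, we have $\Pi x=\theta x$ for some $\theta\in[0,1]$, so convexity gives $\Delta(\Pi x)\le\theta\Delta(x)\le g(x)\,\Pi x$.
The function $\Phi(x)\coloneqq\int_0^x\Pi u\,\mathrm du$ has a $1$-Lipschitz derivative and satisfies $0\le\Phi(x)\le|\Pi x|\,|x|$. For $t\ge k$, it follows that
\[
    \E\bigl[\Phi(X_{t+1})\mid\mathcal F_t\bigr]\le\Phi(X_t)-\eta_t\Delta(\Pi X_t)+\frac{b^2\eta_t^2}2 .
\]
Take expectations, sum over $t$, and use $\sum_{t=k}^n\eta_t\ge\gamma\sqrt n/2$ and $\eta_t\le2\gamma/\sqrt n$ for $t\ge k$.
\end{proof}

\begin{theorem}\label{thm:line}
There is a universal constant $c>0$ such that, for all $b,D,\gamma>0$:
\begin{enumerate}
    \item for all sufficiently large $n$,
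    \[
        c\,bD\sqrt{\frac{\log n}n}\le\Risk_n(1)\le5\,bD\sqrt{\frac{\log n}n},
    \]
    and the lower bound holds already under i.i.d.\ uniform noise;
    \item for all $n\ge1$,
    \[
        \frac18\min\left\{bD,\frac{D^2}{2\gamma\sqrt n}\right\}
        \le\IRisk_n(1)
        \le\sup_{\text{instances}}\E\Bigl[\min_{t\le n}\Delta(X_t)\Bigr]
        \le\frac{18(D+\gamma b)^2}{\gamma\sqrt n}.
    \]
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:classical}, for all $s\le n$,
\begin{equation}\label{eq:moment}
    \E\bigl[|X_s-x_\star|\bigr]\le D+\gamma b\sqrt{1+\log s}.
\end{equation}

\emph{Upper bound in item 1.}
Take $I\coloneqq[X_1-D,X_1+D]$ and return $\sum_{t=k}^np_t\Pi X_t$.
Since $|\Pi X_k-x_\star|\le2D$, Lemma~\ref{lem:clip} and \eqref{eq:moment} bound its error by $(4+o(1))\,bD\sqrt{(\log n)/n}$, uniformly over the instances.

\emph{Lower bound in item 1.}
Let $X_1\coloneqq0$ and $W_t\coloneqq\zeta_t$, where the $\zeta_t$ are i.i.d.\ uniform on $[-b/2,b/2]$. Set
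\[
    m\coloneqq\lfloor n^{1/4}\rfloor,\qquad
    v\coloneqq b\sqrt{V_n/12},\qquad
    \epsilon\coloneqq\frac v{S_n}\sim b\sqrt{\frac{\log n}{48n}},\qquad
    f_\pm(x)\coloneqq\epsilon|x\mp D| .
\]
For large $n$ these are instances, and $\Delta_++\Delta_-\ge2\epsilon D$. Consider the event
\begin{equation}\label{eq:escape}
    E\coloneqq\Bigl\{\Bigl|\sum_{s=1}^m\eta_s\zeta_s\Bigr|\ge4v\Bigr\}\cap
    \Bigl\{\max_{m\le t\le n}\Bigl|\sum_{s=m+1}^t\eta_s\zeta_s\Bigr|\le2v\Bigr\}.
\end{equation}
Let $p>0$ be the probability that a standard Gaussian exceeds $8$.
Since $V_m\to\infty$ and $V_m/V_n\to1/4$, Lindeberg's central limit theorem shows that the probability of the first event tends to $2p$.
The second is independent of it and has probability at least $3/4$ by Kolmogorov's inequality.
Thus $\Prob(E)\ge\frac32p-o(1)$.
The total drift is at most $\epsilon S_n=v$, so on $E$ we have $|X_t|\ge v$ for all $m<t\le n$. Also, $v>D$ for large $n$.

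At any given point, the two laws of $G_t$ are at total variation distance at most $2\epsilon/b$.
For $t\le m$, couple them maximally as long as the runs agree. For $t>m$, use the same noise in both runs.
The runs separate during the first $m$ steps with probability at most $2m\epsilon/b=o(1)$.
If they do not, and $E$ holds for the noise of the first run, then they never separate, because $f_+'(x)=f_-'(x)$ for $|x|>D$.
For large $n$, they therefore coincide with probability at least $p$, and Lemma~\ref{lem:two} gives $\Risk_n(1)\ge p\epsilon D$.

\emph{Item 2.}
The pair \eqref{eq:slow} uses only one coordinate, and its runs coincide for every schedule. After rescaling, it gives $\IRisk_n(1)\ge\frac18\min\{bD,D^2/S_n\}$, and hence the lower bound.

For the upper bound, assume $x_\star=0$.
Let $\tau$ be the smallest $s\le k$ such that $X_tX_{t+1}>0$ for all $s\le t<k$.
If $\tau=1$, then $|X_\tau|\le D$. Otherwise $X_{\tau-1}X_\tau\le0$, so $|X_\tau|\le b\eta_{\tau-1}$. In both cases,
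\begin{equation}\label{eq:entry}
    |X_\tau|\le\frac{\sqrt2\,(D+\gamma b)}{\sqrt\tau}\le\sqrt2\,(D+\gamma b)\sum_{j\ge0}2^{-j}\,\mathbf 1\{\tau\le4^j\}.
\end{equation}
Fix $s\le k$ and let $\sigma\coloneqq\sign(X_s)$. Let $T$ be the first time $t\ge s$ at which $\sigma X_t\le0$ or $t=k$.
Since $\sigma g(X_t)\ge0$ for $s\le t<T$, the process $(\sigma X_{t\wedge T})_{t\ge s}$ is a supermartingale.
Its final value equals $|X_k|$ on $\{\tau\le s\}$ and is always at least $-\gamma b$. By \eqref{eq:moment},
\[
    \E\bigl[|X_k|\,\mathbf 1\{\tau\le s\}\bigr]\le D+\gamma b\bigl(1+\sqrt{1+\log s}\bigr).
\]
This inequality extends to $s>k$, because $\tau\le k$. Combining it with \eqref{eq:entry} gives
\[
    \E\bigl[|X_\tau|\,|X_k|\bigr]\le\sqrt2\,(D+\gamma b)\sum_{j\ge0}2^{-j}\bigl(D+(2+j)\gamma b\bigr)\le6\sqrt2\,(D+\gamma b)^2 .
\]
Now take $I\coloneqq(-\infty,X_\tau]$ if $X_k\ge0$, and $I\coloneqq[X_\tau,\infty)$ otherwise.
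Then $0\in I$ and $|\Pi X_k|\le|X_\tau|$. Moreover, each $\Pi X_t$ is an iterate, since it equals $X_t$ or $X_\tau$.
Lemma~\ref{lem:clip} and $12\sqrt2+1\le18$ conclude the proof.
\end{proof}

\section{The smooth planar lower bound}\label{sec:smooth}

Theorem~\ref{thm:plane} relies on a kink of the objective.
For output rules, which do not see exact values or gradients, the coupling of the previous section makes the kink unnecessary.

\begin{theorem}\label{thm:smooth}
There is a universal constant $c>0$ with the following property.
Let $b,D,\gamma,L>0$ and $\eta_t=\gamma/\sqrt t$.
For all sufficiently large $n$, there exist two instances on $\R^2$, with $L$-Lipschitz gradients and the same i.i.d.\ noise law, such that every output rule has expected error at least $c\gamma b^2(\log n)/\sqrt n$ on one of them.
\end{theorem}

\begin{proof}
Keep $m,v,\epsilon,p,\zeta_t$ from the lower bound in Theorem~\ref{thm:line}, and let $(\zeta_t')$ be an independent copy of $(\zeta_t)$.
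Set $X_1\coloneqq0$, $W_t\coloneqq(\zeta_t,\zeta_t'/\log n)$, and
\[
    \delta\coloneqq\frac{\epsilon v}4\sim\frac{\gamma b^2\log n}{96\sqrt n},\qquad
    \phi_\pm(x,z)\coloneqq\max\bigl\{\epsilon|x|,\ \delta(1\pm z/D)\bigr\}.
\]
These functions are $\lambda$-Lipschitz, with $\lambda\coloneqq\max\{\epsilon,\delta/D\}=O((\log n)/\sqrt n)$.
Let $f_\pm(u)\coloneqq\min_{u'}\{\phi_\pm(u')+\frac L2\|u-u'\|^2\}$ be their Moreau envelopes.
We use the following standard properties: $f_\pm$ is convex with $L$-Lipschitz gradient, the minimizing $u'$ satisfies $\nabla f_\pm(u)=L(u-u')\in\partial\phi_\pm(u')$, and $f_\pm\ge\phi_\pm-\lambda^2/(2L)$.
The minimum of $f_\pm$ is $0$ and is attained at $(0,\mp D)$.
For large $n$, we thus have two instances with $\Delta_++\Delta_-\ge2\delta-\lambda^2/L\ge\delta$.

Let $\mathcal A\coloneqq\{(x,z):|x|\ge v,\ |z|\le D\}$.
For large $n$, both $\phi_\pm$ equal $\epsilon|x|$ within distance $2\lambda/L$ of $\mathcal A$. Hence $\nabla f_\pm=(\epsilon\sign(x),0)$ on $\mathcal A$.
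Write $X_t=(x_t,z_t)$ for the run on $f_+$.
The first coordinate of $\nabla f_+$ is bounded by $\epsilon$, so on the event \eqref{eq:escape} we again have $|x_t|\ge v$ for $m<t\le n$.
By Kolmogorov's inequality, with probability $1-o(1)$ the accumulated noise in the second coordinate stays in $[-D/2,D/2]$.
The drift of that coordinate during the first $m$ steps is at most $\lambda S_m=o(1)$, and it vanishes on $\mathcal A$.
By induction on $t$, with probability at least $\frac32p-o(1)$ we have $X_t\in\mathcal A$ for all $m<t\le n$.

Couple the runs as before.
Each of the first $m$ steps separates them with probability at most $2\lambda(1+\log n)/b=o(1/m)$.
They therefore coincide with probability at least $p$ for large $n$, and Lemma~\ref{lem:two} gives an error of at least $p\delta/2$.
\end{proof}

\section{The dimension threshold for arbitrary stepsizes}\label{sec:any}

A nonmonotone schedule can alternate large steps with long stretches of small ones, and so test the objective at many distance scales.
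We devote one plane to each scale.
Only $O(\log n)$ scales matter and the planes need only be nearly orthogonal, so they fit in dimension $O(\log\log n)$.
Within each plane, the noise is perpendicular to its accumulated value, a device used for regret lower bounds in \cite{ABRT}.
In particular, the noise in the next theorem is a bounded martingale difference sequence rather than an i.i.d.\ one.

\begin{theorem}\label{thm:any}
There is a universal constant $C$ such that, for all $n\ge3$, all $\eta_1,\dots,\eta_n>0$, and all $d\ge C\log\log n$,
\[
    2^{-18}B_n\le\IRisk_n(d)\le\Risk_n(d)\le B_n .
\]
\end{theorem}

\begin{proof}
Assume $b=D=1$. Let $\alpha\coloneqq1/100$, $\delta\coloneqq\alpha^2B_n$, and $K\coloneqq\lceil\log_4n\rceil$.

\emph{Scales.}
Set $\eta_0\coloneqq1$ and $S_0\coloneqq V_0\coloneqq0$, and assign to each $s\in\{0,\dots,n\}$ the scale $k(s)\coloneqq\min\{K,\lfloor\log_4(1+V_s)\rfloor\}$. For $1\le t\le n$, let
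\[
    \rho_t\coloneqq\sqrt{1+V_{t-1}},\qquad
    u_k(t)\coloneqq\Bigl(\sum_{0\le s<t,\ k(s)=k}\eta_s^2\Bigr)^{1/2}.
\]
Then $\sum_ku_k(t)^2=\rho_t^2$, and $u_k(t)\le2^{k+1}$ for $k<K$.
Also, $u_k(t)=0$ for $k>k(t-1)$, and $2^{k(t-1)}\le\rho_t$. Therefore
\begin{equation}\label{eq:scales}
    \sum_ku_k(t)\le\rho_t+\sum_{k<k(t-1)}2^{k+1}\le3\rho_t,
    \qquad\text{and hence}\qquad
    \max_ku_k(t)\ge\frac{\rho_t}3 .
\end{equation}

\emph{Noise.}
Let $q\coloneqq\lceil4\alpha^{-2}\log(K+2)\rceil$.
There are unit vectors $v_0,\dots,v_K\in\R^q$ with $|\langle v_j,v_k\rangle|\le\alpha$ for $j\ne k$.
Indeed, by Hoeffding's inequality, independent uniform vectors in $\{\pm q^{-1/2}\}^q$ fail this condition with probability at most $K(K+1)e^{-q\alpha^2/2}<1$.
We work with points $(x,y,z)\in\mathbb C^q\times\R\times\R$, a Euclidean space of real dimension $2q+2=O(\log\log n)$.
Write $\pi_k(x)\coloneqq\sum_iv_{k,i}x_i\in\mathbb C$.

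Define complex numbers $\omega_k(t)$ as follows. Initially, $\omega_0(1)\coloneqq1$ and $\omega_k(1)\coloneqq0$ for $k>0$.
At time $t$, with $k=k(t)$, let $\nu_t\coloneqq\mathrm i\,\omega_k(t)/|\omega_k(t)|$, or $\nu_t\coloneqq1$ if $\omega_k(t)=0$.
Set $\omega_k(t+1)\coloneqq\omega_k(t)+\eta_t\xi_t\nu_t$, and leave the other coefficients unchanged.
By Pythagoras' theorem, $|\omega_k(t)|=u_k(t)$ for all $k$ and $t$. Take
\[
    X_1\coloneqq(\tfrac12v_0,0,0),\qquad W_t\coloneqq(-\tfrac12\xi_t\nu_tv_{k(t)},0,0).
\]

\emph{Objective.}
We first run the method on the convex function
\[
    F(x,y,z)\coloneqq\max\Bigl\{0,\ \max_{0\le k\le K}\delta2^{-k}\bigl(|\pi_k(x)|-2y\bigr)\Bigr\}.
\]
Where $F=0$, select the zero subgradient.
Elsewhere, take the smallest maximizing index $k$ and select a subgradient of that piece. It has the form $\delta2^{-k}(e,-2,0)$ with $\|e\|\le1$.
Thus $\|G_t\|\le\frac12+\sqrt5\,\delta\le1$.
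Let $\epsilon_t$ be the factor $\delta2^{-k}$ used at time $t$, with $\epsilon_t\coloneqq0$ if $F(X_t)=0$, and let $\Lambda_t\coloneqq\sum_{s=1}^{t-1}\eta_s\epsilon_s$.
Then $X_t=(x_t,y_t,0)$, where $y_t=2\Lambda_t$ and $\|x_t-\frac12\sum_k\omega_k(t)v_k\|\le\Lambda_t$.
By \eqref{eq:scales} and near orthogonality,
\begin{equation}\label{eq:piece}
    \tfrac12u_k(t)-\tfrac32\alpha\rho_t-5\Lambda_t
    \le|\pi_k(x_t)|-2y_t
    \le\tfrac12u_k(t)+\tfrac32\alpha\rho_t-3\Lambda_t .
\end{equation}

\emph{The drift is small.}
We claim that $\Lambda_t\le2\alpha\rho_t$ for every $t\le n$.
Let $s_0$ be the last time $s\le t$ with $\Lambda_s\le\alpha\rho_t$. We may assume $s_0<t$.
Step $s_0$ increases $\Lambda$ by at most $\delta\eta_{s_0}\le\delta\rho_t$.
If $s_0<s<t$ and $\epsilon_s>0$, then the piece $k$ used at time $s$ is positive, and the upper bound in \eqref{eq:piece} gives $u_k(s)>3\alpha\rho_t$.
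So either $k=K$ and $\epsilon_s\le\delta/\sqrt n$, or $2^{k+1}>3\alpha\rho_t$ and $\epsilon_s\le2\delta/(3\alpha\rho_t)$.
Now $S_{t-1}\le\sqrt n\,\rho_t$ by the Cauchy--Schwarz inequality, and $S_{t-1}\le\rho_t^2/(2B_n)$ by \eqref{eq:B}. Hence
\[
    \Lambda_t\le\alpha\rho_t+\delta\rho_t+\Bigl(\frac\delta{\sqrt n}+\frac{2\delta}{3\alpha\rho_t}\Bigr)S_{t-1}
    \le\Bigl(\alpha+2\alpha^2+\frac\alpha3\Bigr)\rho_t\le2\alpha\rho_t .
\]

\emph{Conclusion.}
Choose $k$ with $u_k(t)\ge\rho_t/3$. Then $2^k\le\rho_t$, and the lower bound in \eqref{eq:piece} gives
\[
    F(X_t)\ge\delta\Bigl(\frac16-\frac{23}2\alpha\Bigr)>\frac\delta{20}\qquad\text{for all }t\le n .
\]
Let $f_\pm\coloneqq\max\{F,\frac\delta{20}(1\pm2z)\}$, keeping the selection of $F$ wherever $F$ attains the maximum.
Since the last coordinate of $X_t$ is zero, both runs coincide with the run on $F$, and $f_\pm=F$ near every iterate.
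The minimum of $f_\pm$ is $0$ and is attained at $(0,0,\mp\frac12)$, within distance $1$ of $X_1$.
Finally, $\Delta_++\Delta_-\ge\delta/10$, so Lemma~\ref{lem:two} gives $\IRisk_n(d)\ge\delta/20\ge2^{-18}B_n$.
\end{proof}

The order of the dimension cannot be lowered.
When the dimension is too small, most scales must point in nearly the same direction as a later scale, and convexity then forces progress.

\begin{theorem}\label{thm:converse}
For every $\theta>0$ there is $C_\theta$ such that, whenever $\log\log n\ge C_\theta d$, some schedule of length $n$ satisfies $\Risk_n(d)\le\theta B_n$.
\end{theorem}

\begin{proof}
Assume $b=D=1$. For an integer $M\ge4$, set
\[
    Q\coloneqq(1+16M)^d,\qquad K\coloneqq MQ,\qquad r_k\coloneqq M^k,\qquad\Sigma\coloneqq2r_K^2,\qquad N\coloneqq\Sigma^8 .
\]
The schedule has $K$ phases.
Phase $k$ consists of one step of size $2r_k$, followed by $2N$ \emph{small} steps of size $r_k^2/(2N)$.
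The total number of steps, $K(2N+1)$, is at most $\exp(\exp(C'd))$ with $C'$ depending only on $M$.
For any larger $n$, we append steps of size $2$, which the output rule ignores.
During phase $k$, we have $V_m\ge4r_k^2$ and $S_m\le\sum_{j\le k}(2r_j+r_j^2)\le2r_k^2$.
So $V_m\ge2S_m$, and the appended steps preserve this inequality. Hence $B_n=1$.

Let $\bar X_k$ be the average of the points queried in the last $N$ steps of phase $k$, and return $\widehat X\coloneqq K^{-1}\sum_k\bar X_k$.
It suffices to show that $\E[\Delta(\widehat X)]=O(1/M)$ on every instance, with a universal constant.

Assume $x_\star=0$. All iterates in the $K$ phases have norm at most $2\Sigma$, and $\|W_i\|\le2$.
For consecutive small steps $s,\dots,t-1$ and any point $u$, expanding squared distances gives
\begin{equation}\label{eq:path}
    2\sum_{i=s}^{t-1}\eta_i\bigl(\Delta(X_i)-\Delta(u)\bigr)\le\|X_s-u\|^2-\|X_t-u\|^2+e_{s,t}(u),
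\end{equation}
where $e_{s,t}(u)\coloneqq\sum_{i=s}^{t-1}\bigl(\eta_i^2-2\eta_i\langle W_i,X_i-u\rangle\bigr)$.
Let $e$ be the supremum of $|e_{s,t}(u)|$ over all such $s,t$ and all $\|u\|\le2\Sigma$.
The squares of the small stepsizes sum to at most $\Sigma^2/N$.
Apply Doob's $L^2$ inequality to the martingales $\sum\eta_i\langle W_i,X_i\rangle$ and $\sum\eta_iW_i$, both summed over the small steps.
This gives $\E[e]=O(\Sigma^2/\sqrt N)=O(\Sigma^{-2})$.
Since $\Delta(\widehat X)\le2\Sigma$, the event $\{e>1\}$ contributes $O(1/\Sigma)=O(1/M)$ to the expected error.
From now on we argue pathwise on $\{e\le1\}$.

By \eqref{eq:path} with $u=0$, the small steps of a phase raise the norm of the iterate by at most $1$.
The iterates of phase $k$ thus have norm at most $1+\sum_{j\le k}(2r_j+1)\le4r_k$.
Let $P_k$ be the best point queried in the first $N$ small steps of phase $k$.
Applying \eqref{eq:path} with $u=0$ to each half of the small steps gives
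\[
    \Delta(P_k)\le17\qquad\text{and}\qquad\Delta(\bar X_k)\le17 .
\]
The points $P_k/r_k$ lie in the ball of radius $4$, which, by the volume bound, can be partitioned into at most $Q$ sets of diameter at most $1/M$.
Hence, for all but at most $Q$ indices $k$, there is $j>k$ with $\|P_k/r_k-P_j/r_j\|\le1/M$.
For such a pair, let $u\coloneqq(r_k/r_j)P_j$. Then $\|P_k-u\|\le r_k/M$, and convexity gives $\Delta(u)\le17/M$.
Applying \eqref{eq:path} from the time of $P_k$ to the end of phase $k$, and using $\Delta\ge0$, we get
\[
    r_k^2\,\Delta(\bar X_k)\le2r_k^2\cdot\frac{17}M+\frac{r_k^2}{M^2}+1\le\frac{35\,r_k^2}M .
\]
Therefore $\Delta(\widehat X)\le35/M+17Q/K=52/M$, which completes the proof.
\end{proof}

\end{document}
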